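# THE LIMITS OF ORDER POLICIES FOR PARALLEL SEARCH ON A STOCHASTIC TREE

Claude

*Autonomous unpublished manuscript*

## Abstract

Rothblum and Van der Heyden showed that a fixed ordering of the edges gives an optimal search for a feasible path in a tree with independently failing edges, provided that edges are explored one at a time. We determine how much of this result survives when k teams explore in parallel and the expected duration of the search is to be minimized.

If explorations can be interrupted and resumed, or if all have the same duration, the worst-case ratio between the best fixed order and the best policy is exactly 2 − 1/k. The upper bound comes from the one-team algorithm, run with a surcharge on the leaves. The lower bound holds for every order, on trees with unit durations in which success is certain. On these trees, beating the ratio by a fixed margin requires an expected number of revisions of the order proportional to the optimal expected duration.

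The order must also depend on the number of teams. On some trees, every order loses a factor Ω(log K / log log K) either with one team or with K teams.

**Key words:** Stochastic tree, parallel search, index policies, list scheduling, R&D scheduling

## 0. Prologue

An R&D project with several routes to its goal can be drawn as a rooted tree. Each edge is a phase that takes time and may fail, and a phase can begin only after the phases leading to it have succeeded. Rothblum and Van der Heyden [1995] proved that such a project can be run optimally from a single list of the edges, prepared in advance from indices. Their model has the resources for one phase at a time. This paper asks how well a list can do when there are several teams.

A small example shows that something must change. Let every edge take one period. Attach to the root two paths of ten edges that never fail, and a large supply of single edges, each of which completes the project with probability 1/11. One team should follow a path, since 10 < 11, and the indices accordingly put both paths first. Two teams using this list walk down the two paths and still need 10 periods. On the single edges, they would need on average about

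$$1/[1-(10/11)^2]\approx 5.76$$

periods. The indices measure the work that an option requires, but not whether the work can be shared.

That defect can be repaired by changing the list. There is a second defect that no list avoids. It may be best to keep one team on a long route that leads to better opportunities, while the others try the opportunities already at hand. If the route is subject to occasional failures, its team needs substitute edges. A list that ranks many substitutes highly draws all the teams onto them. A list that ranks few of them highly lets the route die out. We turn this dilemma into an exact lower bound.

The one-team problem is well understood. It extends the ratio rule of Smith [1956], and a related tree model was solved by Geiger and Barnett [1991]. Index theorems for richer models are given by Keller and Oldale [2003], Denardo, Rothblum and Van der Heyden [2004], Sethuraman and Tsitsiklis [2007], Boodaghians et al. [2020] and Zhang [2026]. Simultaneous inspection of single-phase options is studied by Vishwanath [1992] and Dughmi et al. [2026].

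In other stochastic scheduling models, priority rules remain asymptotically optimal on parallel machines; see Papadimitriou and Tsitsiklis [1987] and Weiss [1992]. Our lower bound shows that this fails for tree search. Hellerstein et al. [2022] use a tree with failing edges to defeat fixed test sequences. Their sequences cannot skip the successors of a failed edge, whereas our lists do.

The closest earlier result is the list-scheduling bound of Graham [1966], which has the same constant as ours. Our upper bound uses his argument, together with the idea of deriving a parallel schedule from a one-machine schedule, as in Chekuri et al. [2001]. Graham's bound concerns the *worst* list, and for deterministic jobs of unit duration the best list is optimal. We show that on a stochastic tree the *best* list can lose his entire factor. We know of no earlier bound on the performance of the best list in this model with more than one team.

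## 1. Introduction: Model Formulation and Statement of Main Results

Each edge e of a finite rooted tree has a *duration* $c_e>0$ and is *feasible* with probability $p_e\in(0,1]$, independently of the other edges. The *predecessors* of e are the other edges on the path from the root through e. We write d(e) for the total duration of that path, including e. A *leaf* is an edge that is not a predecessor of any edge. An edge is *reachable* if all its predecessors are feasible.

An edge is *finished* when it has received $c_e$ units of work, and its state is then revealed. It is *available* if it is unfinished and all its predecessors have been found feasible. At any time each team works on at most one available edge, and no two teams work on the same edge. Work may be interrupted and later resumed without loss. The search ends when a leaf is found feasible or no edge is available. Its duration is denoted T.

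A *policy* assigns the teams as a function of time and of the outcomes revealed so far. Let $V_n$ be the infimum of E[T] over all policies with n teams. Randomization does not lower this infimum, so we consider deterministic policies.

An *order* is any linear ordering of the edges. It is *consistent* if every edge comes after its predecessors. The associated *order policy* with k teams works at all times on the first k available edges, or on all of them if there are fewer. Every rule that gives the edges fixed indices and breaks ties in a fixed way is an order policy.

When all durations equal 1, an order policy proceeds in *rounds* and never interrupts an edge. In this case we also consider *revised order policies*. Before any round, such a policy may replace its order by a new one that depends on the history. The number of replacements is denoted R.

A *sequential policy* uses one team, without interruptions or idle time. We rely on the following result.

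**Theorem 1.1** (Rothblum and Van der Heyden [1995, Theorem 5.4 and Section 6]).

For any positive edge costs, the index algorithm of that paper produces a consistent order whose sequential execution minimizes the expected total cost of the explored edges among all sequential policies.

Our main result, Theorem 5.3, compares order policies that have k teams with arbitrary policies that have n teams. It shows that the worst-case ratio for the best order is exactly

$$\rho\equiv 1+\frac{n-1}{k}.$$

For n = k this is 2 − 1/k. The lower bound uses unit durations, and it persists for revised order policies with $E[R]=o(V_n)$.

Sections 2 and 3 prove the upper bound. Section 4 constructs the trees for the lower bound, and Section 5 analyzes all orders on them. Section 6 treats orders that must serve several team sizes, and explorations that cannot be interrupted. Section 7 returns to the example of the prologue, and Section 8 concludes. One calculation is deferred to the Appendix.

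## 2. Work and Depth of a Sequential Search

We attach two random variables to a sequential policy. Its *work* W is the total duration of the edges that it explores. Its *depth* D equals d(e) if the search ends at a feasible leaf e. If the tree has no feasible path, D is the largest value of d(e) over the reachable edges. In that event every policy must finish all reachable edges, and D does not depend on the policy. In both cases D ≤ W.

The next two lemmas pass from parallel to sequential searches and back.

**Lemma 2.1.**

For every policy with n teams and finite expected duration, there is a sequential policy with W ≤ nT and D ≤ T.

*Proof.*

Simulate the given policy. No information is needed until the next instant at which some edges finish. Explore those edges one by one, stop if a feasible leaf is found, and otherwise resume the simulation. This is a sequential policy. It explores only edges that the n teams finish by time T, so W ≤ nT.

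The edges of a path are worked on at disjoint times. Hence d(e) ≤ T for every finished edge e, and D ≤ T. ||

**Lemma 2.2.**

Let W and D belong to the sequential execution of a consistent order, and let T be the duration of its execution with k teams. Then

$$kT\le W+(k-1)D. \tag{2.1}$$

*Proof.*

We follow Graham [1966]. If a feasible path exists, let g be the leaf at which the sequential execution ends. Otherwise, let g be an edge that finishes last in the execution with k teams. In both cases g is reachable, d(g) ≤ D, and g is unfinished before time T. Also, the sequential execution explores g and every reachable edge that comes before g in the order.

At each time before T, exactly one edge of the path through g is available. Either a team works on that edge, or all k teams work on earlier available edges. The first alternative holds for at most d(g) units of time. Under the second, the edges in progress are reachable, lie off the path and come before g. Such edges have total duration at most W − d(g). Therefore T ≤ d(g) + [W − d(g)]/k, which implies (2.1). ||

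## 3. The Surcharged Order

The expectation of the right side of (2.1) can be minimized exactly. For λ ≥ 0, define costs

$$c_e^\lambda=\begin{cases}c_e+\lambda\, p_e\, d(e)&\text{if } e \text{ is a leaf},\\ c_e&\text{otherwise.}\end{cases}$$

Let $\mathcal O_\lambda$ be the order that Theorem 1.1 provides for these costs. Thus $\mathcal O_0$ is the original one-team order.

**Lemma 3.1.**

For every n ≥ 1, the sequential execution of $\mathcal O_\lambda$ satisfies

$$E[W+\lambda D]\le (n+\lambda)V_n. \tag{3.1}$$

*Proof.*

Whether a sequential policy explores a leaf e is independent of the state of e. The probability that it ends successfully at e is therefore $p_e$ times the probability that it explores e. It follows that E[W + λD] equals the expected cost under $c^\lambda$, plus the contribution of λD on the event that no feasible path exists.

This last contribution is the same for all policies. So $\mathcal O_\lambda$ minimizes E[W + λD]. Comparing it with the sequential policies of Lemma 2.1 gives (3.1). ||

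## 4. A Family of Trees

Fix k and n. We first describe the idea informally. Along a route of length 1 there are opportunities for immediate success. At position x they yield success at rate 1/(1 − x) if k teams work on them. A search that must always choose between advancing and trying these opportunities takes expected time 1, however it chooses. A search that advances with one team while n − 1 teams try them takes

$$\int_0^1(1-x)^{(n-1)/k}\,dx=1/\rho .$$

The construction below forces the choice on every order policy.

Let m ≥ 3 and h ≥ 1 be integers, and put

$$s=(m+1)h,\qquad H=ms.$$

The tree $\mathcal G(m,h)$ has unit durations and three kinds of edges.

*The trunk.* Trunk edges lie on levels 1, ..., H. An edge on level x joins a node of depth x − 1 to a node of depth x. The levels form m consecutive *blocks* of s levels each.

- The first mh levels of a block are *risky*. On a risky level x, every trunk node of depth x − 1 has h outgoing trunk edges, each feasible with probability 1 − 1/m.
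- The last h levels of a block are *safe*. On a safe level x, every trunk node of depth x − 1 has one outgoing trunk edge, feasible with probability 1.

The edges on level H are leaves.

*The trials.* A trunk node whose depth x is one of 0, s, ..., (m − 1)s is a *station*. It carries (n − 1)s additional leaves, called *trials*, each feasible with probability

$$\frac1{k(H-x)}. \tag{4.1}$$

*The reserve.* A separate path of H² edges, all feasible with probability 1, starts at the root. It ensures that the search always ends in success.

**Lemma 4.1.**

On $\mathcal G(m,h)$,

$$4^{-n}s\ \le\ V_n\ \le\ \frac{m+\rho+1}{m-1}\cdot\frac H\rho+H^3m^{-h}. \tag{4.2}$$

*Proof.*

Before time s, the search can end only through a trial at the root. These trials are all infeasible with probability $(1-1/(kms))^{(n-1)s}\ge4^{-n}$. This gives the left inequality.

For the right inequality, let one team descend the trunk, testing the trunk edges at its current node until one is feasible. During the first s rounds after it arrives at a station, the other n − 1 teams explore the trials of that station. If all h trunk edges at some node fail, the policy follows the reserve instead. This happens with probability at most $Hm^{-h}$, so the reserve contributes at most $H^3m^{-h}$ to the expected duration.

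Number the blocks 0, ..., m − 1 and put a = (n − 1)/k. Crossing a block takes at least s rounds. Block j is therefore begun only if all trials at the j stations visited earlier are infeasible. By (4.1), this has probability at most

$$\exp\Big(-a\sum_{i=0}^{j-1}\frac1{m-i}\Big)\le\Big(\frac{m-j+1}{m+1}\Big)^{a}.$$

The sum of these bounds over j is at most $1+(m+1)\int_0^1x^a\,dx=(m+\rho+1)/\rho$. Given that a block is begun, the expected time spent in it is at most sm/(m − 1) = H/(m − 1). Multiplying the two quantities completes the proof. ||

## 5. A Lower Bound for All Order Policies

Throughout this section, a revised order policy with k teams is executed on $\mathcal G(m,h)$. Let $X_t$ be the greatest level on which a trunk edge has been found feasible by the end of round t, or 0 if there is none. This quantity rises by at most one in a round.

A *trial round* is a round in which at least one trial is explored. A *double round* is a trial round in which X rises to a risky level. Let M be the number of double rounds. The first lemma shows that a search much shorter than H needs many of them.

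**Lemma 5.1.**

$$\frac m{m+1}H\le\Big(1+\frac1H\Big)E[T]+E[M]. \tag{5.1}$$

*Proof.*

Let T′ be the number of trial rounds. There are mh = H/(m + 1) safe levels. Counting the rounds in which X rises gives

$$X_T\le (T-T')+M+\frac H{m+1}. \tag{5.2}$$

We next bound $H-X_T$. It is zero if the search ends at a trunk leaf. If the search ends through the reserve, then T ≥ H², so $H-X_T\le T/H$. If a trial is found feasible in round t, then $H-X_T\le H-X_{t-1}$.

Every trial explored in round t belongs to a station of depth at most $X_{t-1}$. By (4.1), given the past, the probability that one of these at most k trials is feasible is at most $1/(H-X_{t-1})$. Summing over the trial rounds, we obtain

$$E[H-X_T]\le E[T']+E[T]/H .$$

Adding the expectation of (5.2) yields (5.1). ||

To bound M, divide the rounds into *epochs*. A new epoch begins with the first round, whenever the order is replaced, and after every round in which a new station is reached. Within an epoch the order is fixed and no new trial becomes available.

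Each station other than the root lies at the end of its own path of h safe edges, and these paths are disjoint. At most kT/h such stations are reached. The number of epochs is therefore at most

$$1+R+kT/h. \tag{5.3}$$

The next lemma is the central step. Its constant does not depend on h.

**Lemma 5.2.**

There is a constant C = C(k, m) with the following property. Let τ be the number of rounds of an epoch and G its number of double rounds. Conditionally on any history up to the start of the epoch,

$$E[G]\le E[\tau]/m+C .$$

*Proof.*

Condition on the history. This fixes the order and the current value $x_0$ of X. The unexplored edges remain independent, with their original probabilities. Let $\beta_1,\beta_2,\dots$ be the available trials, listed according to the order. For an integer g ≥ 2, we bound the probability of the event

$$G=g\quad\text{and}\quad \tau<mg. \tag{5.4}$$

*Step 1: A family of scans.* Given a trial $\beta_i$ and a set J of positive integers, define the *scan* (i, J) as follows. Initially, the *pending* edges are the trunk edges that are available at the start of the epoch and come before $\beta_i$ in the order. Repeatedly remove a pending edge of least level, breaking ties by the order, and number the removals 1, 2, ....

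- If the number of the removal is in J, *discard* the edge.
- Otherwise *inspect* the edge. If it is feasible, make pending those of its immediate trunk successors that come before $\beta_i$.

The scan stops when nothing is pending. It depends on the states of the edges, but not on the subsequent execution of the policy.

*Step 2: Each scan is unlikely to pass many thin levels.* Call a level *thin* if it is risky, exceeds $x_0$, and the scan inspects between 1 and 4km edges on it. The scan *passes* the level if one of these edges is feasible.

When the scan arrives at a level, the edges that it will inspect there are already determined. Hence it fails to pass a thin level with conditional probability at least $m^{-4km}$. Such a failure stops the scan, because no initially pending edge has level greater than $x_0+1$. Thus a fixed scan passes at least g/4 thin levels with probability at most

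$$\big(1-m^{-4km}\big)^{g/4}. \tag{5.5}$$

*Step 3: On the event (5.4), one of a small number of scans passes that many.* Consider the last double round of the epoch, and let $\beta_i$ be a trial explored in it. Then $\beta_1,\dots,\beta_i$ are all explored during the epoch, so i ≤ kτ < kmg.

Let Y be the set of trunk edges explored in the earlier rounds of the epoch. During those rounds $\beta_i$ was available and was not selected. So every edge of Y comes before $\beta_i$. Let Z be the set of trunk edges that come before $\beta_i$ and are available at the start of the last double round. Since $\beta_i$ is selected in that round, |Z| ≤ k − 1. Consequently |Y ∪ Z| ≤ kτ < kmg.

The set Y ∪ Z consists of the initially pending edges, together with the immediate trunk successors of feasible edges of Y that come before $\beta_i$. Run the procedure of Step 1, discarding precisely the members of Z. By induction on the level, it inspects exactly the edges of Y. Let J record the numbers of the discarded edges. Then J ⊆ {1, ..., kmg}, |J| ≤ k − 1, and the scan (i, J) inspects exactly Y.

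The first g − 1 double rounds place feasible edges of Y on g − 1 distinct risky levels above $x_0$. As |Y| < kmg, fewer than g/4 levels contain more than 4km edges of Y. The scan therefore passes at least g − 1 − g/4 ≥ g/4 thin levels.

*Step 4: Summation.* There are at most $(kmg+1)^k$ pairs (i, J) satisfying the bounds in Step 3. The probability of (5.4) is at most this number times (5.5). Since $G\le\tau/m+G\cdot\mathbf 1\{\tau<mG\}$, the lemma holds with

$$C=1+\sum_{g\ge2}g\,(kmg+1)^k\big(1-m^{-4km}\big)^{g/4}<\infty. \quad ||$$

We can now state the main result.

**Theorem 5.3.**

Let k and n be positive integers, and let ρ = 1 + (n − 1)/k.

a) On every tree, the order policy $\mathcal O_{k-1}$ with k teams satisfies $E[T]\le\rho V_n$.

b) For every γ > 0 there are a constant C and trees with unit durations, certain success and arbitrarily large $V_n$, on which every revised order policy with k teams satisfies

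$$E[T]\ge(\rho-\gamma)V_n-C\,E[R]. \tag{5.6}$$

In particular, the supremum over all trees of the ratio between the expected duration of the best order policy with k teams and $V_k$ is 2 − 1/k. The supremum is the same over trees with unit durations.

*Proof.*

By (2.1) and (3.1) with λ = k − 1, we have $kE[T]\le(n+k-1)V_n$. This is (a).

For (b), we may assume γ < ρ. Choose m so large that

$$\Big(1-\frac2m\Big)\frac{m-1}{m+\rho+1}\,\rho>\rho-\gamma, \tag{5.7}$$

and let C = C(k, m). Summing Lemma 5.2 over the epochs and using (5.3) gives

$$E[M]\le E[T]/m+C\big(1+E[R]+kE[T]/h\big).$$

Substitution in (5.1) shows that

$$\Big(1+\frac1m+\frac1H+\frac{Ck}h\Big)E[T]\ \ge\ \frac m{m+1}H-C-C\,E[R].$$

Now let h grow with m fixed. Since $(m/(m+1))^2>1-2/m$, for all large h every revised order policy satisfies

$$E[T]\ge(1-2/m)H-C\,E[R].$$

Also $H^3m^{-h}\to0$. So (4.2) and (5.7) imply $(1-2/m)H\ge(\rho-\gamma)V_n$ for all large h, while (4.2) shows that $V_n\to\infty$. This proves (b). The final assertion is the case n = k and R = 0. ||

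The lower bound for fixed orders does not depend on allowing probabilities equal to 1. On a given tree there are finitely many orders. Their expected durations are polynomials in the probabilities, as is that of the policy of Lemma 4.1 once it is extended to all outcomes. Replacing 1 by a sufficiently close smaller number therefore changes the ratio between them by arbitrarily little.

## 6. Extensions

The order in Theorem 5.3 depends on k, and with unequal durations it may interrupt explorations. We show that neither feature can be dropped while keeping a constant ratio.

We begin with a tree on which no order is good both for one team and for K teams. For an integer r ≥ 5, put

$$p=\tfrac12\big(1+\tfrac1r\big),\quad \bar p=1-p,\quad q=(\bar p/p)^2,\quad N=\lceil r^2e^{r+2}\rceil,\quad \alpha=\lfloor e^r/2\rfloor .$$

Given a large K, take the largest r for which

$$(r+1)\,\alpha^2q^{-N}\le K. \tag{6.1}$$

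Since ln(1/q) = Θ(1/r), the logarithm of the left side is $\Theta(re^r)$. Hence α = Θ(log K / log log K).

The *core* of the tree consists of N complete binary trees of height r², sharing only the root. Its edges have duration 1 and feasibility probability p. Let ν be the number of core edges. The core nodes of depth r² are called *tips*, and a tip is *reachable* if its path from the root is feasible. For a large integer Λ, attach the following leaves:

| Leaves | Location and number | Duration | Feasibility probability |
|---|---|---|---|
| *main* | one at each tip | αν | 1 − q |
| *spare* | Λ at each tip | αν | θ ≡ α²/K |
| *trial* | Λ at the root | 1 | 1/(8Kν) |

Let A be the event that no main leaf is both reachable and feasible. Given A, reachable tips are rare, so one team needs the spares of many tips to be ranked early. Unconditionally, reachable tips are plentiful, and those same spares occupy K teams. The next lemma supplies the estimates; it is proved in the Appendix.

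**Lemma 6.1.**

a) $P(A)=q^N$. Given A, each tip is reachable with probability $\bar p^{\,r^2}$.

b) Given A, the probability that no tip is reachable is at most $e^{-r}$.

c) Suppose the tips have weights $w_v\in[0,1]$ with $\bar p^{\,r^2}\sum_vw_v>1/2$. Then, with unconditional probability at least 1/2, the reachable tips have total weight at least α².

**Theorem 6.2.**

For every sufficiently large K there is a tree on which each order satisfies

$$E[T]\ge\Omega\Big(\frac{\log K}{\log\log K}\Big)V_k$$

when executed with k teams, for at least one k ∈ {1, K}.

*Proof.*

We use the tree above, and first bound $V_K$ and $V_1$. The policies that follow may exhaust a supply of Λ leaves, in which case they finish the search sequentially. That event has probability exponentially small in Λ, while the total duration of all edges is linear in Λ. Its contribution is o(1) as Λ → ∞.

If K teams explore trials, the expected duration is at most 8ν + 1 + o(1).

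One team can explore the reachable core and then the reachable main leaves. The expected number of main leaves explored is at most 1/(1 − q) ≤ r. On the event A, it continues with the spares of a reachable tip, or with the trials if no tip is reachable. By Lemma 6.1, its expected duration is at most

$$\nu+r\alpha\nu+q^N\big(K\nu/\alpha+8K\nu e^{-r}\big)+o(1).$$

By (6.1), $\nu+r\alpha\nu\le q^NK\nu/\alpha$. Also $e^{-r}\le1/(2\alpha)$. We can therefore fix Λ > 2Kν so that

$$V_K\le9\nu,\qquad V_1\le7q^NK\nu/\alpha . \tag{6.2}$$

Now take any order, and let φ be its (Kν)-th trial. Let S be the set of non-trial edges e such that e and all its predecessors come before φ. For a tip v, let $w_v$ be the smaller of 1 and θ times the number of spares of v in S.

*Case 1:* $\bar p^{\,r^2}\sum_vw_v\le1/2$. By Lemma 6.1(a) and a union bound, with probability at least $q^N/2$ no leaf of S is reachable and feasible. Independently, the first Kν trials are all infeasible with probability at least 7/8.

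Until φ is finished, a single team works only on S and on these trials. When both events occur, it explores all Kν of them. Hence, by (6.2),

$$E[T]\ge\tfrac7{16}q^NK\nu\ge\tfrac{\alpha}{16}V_1 .$$

*Case 2:* $\bar p^{\,r^2}\sum_vw_v>1/2$. By Lemma 6.1(c), with probability at least 1/2 the set S contains at least α²/θ = K reachable spares. Assume this, and execute the order with K teams. Durations are integers, so assignments change only between rounds of unit length. No main or spare leaf is finished before time αν.

Suppose that a trial coming after φ is explored in one of the first αν rounds. Then fewer than K edges of S are available in that round, and all of them are worked on. Some reachable spare in S is thus not yet available. Its first unfinished predecessor is an available core edge of S, and that edge is finished in this round. There can be at most ν such rounds.

It follows that only the first 2Kν trials can be explored in the first αν rounds. They are all infeasible with probability at least 3/4, independently of the core, and then T ≥ αν. Hence, by (6.2),

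$$E[T]\ge\tfrac38\alpha\nu\ge\tfrac{\alpha}{24}V_K. \quad ||$$

We do not have a matching upper bound. The order $\mathcal O_\lambda$ with λ = √K has ratio at most 1 + √K for every k ≤ K, since (2.1) and (3.1) give $kE[T]\le\max\{1,k/\lambda\}(k+\lambda)V_k$.

We next forbid interruptions. In the *uninterrupted execution* of an order, a free team takes the first available edge not already in progress, whenever there is one, and keeps it until it is finished.

**Theorem 6.3.**

With arbitrary durations and uninterrupted execution by k teams, the supremum over all trees of the ratio between the expected duration of the best order and $V_k$ is k.

*Proof.*

Let S be the set of edges explored by the sequential execution of $\mathcal O_0$. It is an initial segment of the reachable edges in this order, and it contains the predecessors of its members. As long as the parallel search continues, some edge of S is available.

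An edge of S is started at time 0. Whenever the last edge of S in progress finishes and the search continues, a freed team takes another edge of S. So T ≤ W, and (3.1) gives $E[T]\le kV_k$.

For the converse, let k ≥ 2 and let L be a large integer. Attach to the root k − 1 leaves of duration L² and one edge of duration 1, all feasible with probability 1. Below the short edge attach L² leaves, each of duration 1 and probability 1/L.

Every order commits k − 1 teams to the long edges at time 0, and has expected duration (1 + o(1))L. Letting those teams wait one period and then share the short leaves gives (1 + o(1))L/k, without interruptions. ||

## 7. An Example

We extend the example of the prologue to k ≥ 2 teams. All durations are 1. The root carries k disjoint paths of L ≥ 3 edges that never fail, and L² leaves with feasibility probability 1/(L + 1).

In the algorithm of Rothblum and Van der Heyden, the index of a leaf is its cost divided by its probability. The index of an edge on one of these paths is the total cost of the remainder of the path, including that edge. The values are as follows.

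| Order | Largest index on a path | Index of a leaf at the root |
|---|---|---|
| $\mathcal O_0$ | L | L + 1 |
| $\mathcal O_{k-1}$ | kL | L + k |

Under $\mathcal O_0$, the k teams follow the k paths and T = L. Under $\mathcal O_{k-1}$, they begin with the leaves at the root, and

$$E[T]\le\frac{L+1}k+1+L\Big(\frac L{L+1}\Big)^{L^2}=(1+o(1))\frac Lk .$$

On the other hand, (2.1), (3.1) and D ≤ W show that $\mathcal O_0$ always satisfies $E[T]\le kV_k$. The worst-case ratio of the original order is therefore exactly k. The surcharge lowers it to 2 − 1/k, and by Theorem 5.3 no other way of ordering the edges lowers it further.

## 8. Conclusions and Discussion

The optimality of order policies is the case k = 1 of an exact formula. With k teams, and with either resumable work or equal durations, the best order can lose a factor approaching 2 − 1/k, and never more. The loss occurs even when each phase is negligible relative to the project and unlimited computation is used to choose the order.

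Additional teams reduce the loss only slowly. An order policy with twice as many teams as an optimal n-team policy can still be slower by a factor approaching 1 + (n − 1)/(2n). Occasional reviews do not remove it either, because (5.6) requires revisions at a rate bounded away from zero. In R&D terms, ranking the phases is not enough. The policy of Lemma 4.1 gains its advantage by limiting the number of teams assigned to one line of work.

Two questions remain open. One is whether a policy computable in polynomial time can guarantee a ratio below 2 − 1/k for k ≥ 2; it could not be an order policy. The other is the exact loss of a single order used for all team sizes up to K, which we have placed only between Ω(log K / log log K) and 1 + √K.

## Appendix

**Proof of Lemma 6.1.**

a) This is an instance of the classical duality for branching processes conditioned on extinction (see Athreya and Ney [1972]). Say that a node of one of the binary trees is *barren* if no feasible path leads from it through a main leaf of that binary tree. A tip is barren with probability q. Since $\bar p+pq=\bar p/p$, we have $(\bar p+pq)^2=q$. By induction, every node is barren with probability q. The N binary trees are independent, so $P(A)=q^N$.

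Given that a node is barren, its two branches remain independent. The first edge of each is feasible with probability $pq/(\bar p+pq)=\bar p$. If that edge is feasible, its lower node is in turn conditioned to be barren. Thus, given A, the reachable part of the core has the law obtained by replacing p with $\bar p$.

b) Let $u_j$ be the probability that a complete binary tree of height j, with edge probability $\bar p$, has a feasible path of length j. Then $u_0=1$ and $u_{j+1}=2\bar pu_j(1-\bar pu_j/2)$. Hence

$$\frac1{u_{j+1}}\le\frac1{2\bar pu_j}+\frac12 .$$

By induction, $(2\bar p)^j/u_j\le\sum_{i=0}^{j}(2\bar p)^i\le r$. It follows that

$$u_{r^2}\ge(1-1/r)^{r^2}/r\ge e^{-r-2}/r .$$

The conditional probability that no tip is reachable is $(1-u_{r^2})^N\le e^{-r}$.

c) Let U be the total weight of the reachable tips. Its mean μ satisfies

$$\mu=p^{r^2}\sum_vw_v>\tfrac12\Big(\frac{r+1}{r-1}\Big)^{r^2}\ge\tfrac12e^{2r}\ge2\alpha^2 .$$

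Tips in different binary trees are reachable independently. Given that a tip is reachable, the expected number of reachable tips in its own binary tree is

$$1+\sum_{j=1}^{r^2}2^{j-1}p^j\le\sum_{j=0}^{r^2}(1+1/r)^j\le(r+1)e^r .$$

As all weights are at most 1, $\operatorname{Var}U\le\mu(r+1)e^r$. Chebyshev's inequality gives

$$P(U<\alpha^2)\le P(U<\mu/2)\le8(r+1)e^{-r},$$

which is less than 1/2 for r ≥ 5. ||
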